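# A Short Proof of the Robust Ordering Rule for the Loss-Averse Newsvendor

Claude

*Autonomous unpublished manuscript*

**Abstract** A loss-averse newsvendor weights losses by a factor $\lambda\ge1$ relative to gains. For nonnegative demand of which only the mean $\mu>0$ and the variance $\sigma^2>0$ are known, Yu, Zhai and Chen found the worst-case expected utility in seven cases and the optimal order quantity in five. We give a short proof of both results, including the differentiability and concavity of the worst-case utility. Completing a square reduces five of the seven cases to a question about the distance from demand to three points. The other two follow by concavity in the order quantity. Differentiability follows by scaling, without examining the junctions between cases.

**Keywords** Robust optimization · Newsvendor problem · Loss aversion · Moment bounds

**Mathematics Subject Classification** 60E15 · 90B05 · 90C47

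## 1 Introduction

In the prospect theory of Kahneman and Tversky [1], a loss weighs more heavily than a gain of equal size. This matters to a newsvendor, who buys stock before seeing demand and loses money if too little is sold. Schweitzer and Cachon [2] and Wang and Webster [3] studied the effect of loss aversion on the order when the demand distribution is known.

When only two moments of demand are known, it is natural to plan for the worst distribution having those moments. Scarf [4] solved this problem for a risk-neutral newsvendor, and Gallego and Moon [5] shortened his proof with the Cauchy–Schwarz inequality. Loss aversion adds a third linear piece to the payoff. Natarajan and Zhou [6] found the sharp mean–variance bound for a three-piece function of a real random variable; see also [7]. General methods for such bounds have since been built on primal–dual optimality systems [8] and on quantile functions [9], and Scarf's rule has been extended to dual utility [10].

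Yu, Zhai and Chen [11] solved the loss-averse problem for nonnegative demand. Their proof, the only one we know, needs a separate primal–dual pair for each of seven cases. Two are written out and five are left as similar. Differentiability is then checked at the junctions between cases, and concavity piece by piece. This raises a question:

*Does the loss-averse rule have a short proof, as Scarf's rule does?*

We give such a proof, based on three observations.

1. The payoff is a parabola plus a multiple of the squared distance to three points. A variant of this identity accounts for nonnegativity. Both three-point cases follow at once, and one use of the triangle inequality gives three of the two-point cases.
2. The other two cases need no certificate of optimality. A single fixed distribution is worst at both ends of their intervals of order quantities, and concavity makes it worst in between.
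3. Rescaling the order is equivalent to rescaling the moments. The worst-case value is concave in the order and convex in the moments, and this forces differentiability.

The theorems are those of [11], and our two parabolas are the dual solutions for the three-point cases there. Our use of the triangle inequality extends the idea of [5] and is related to Gelbrich's moment bound for the Wasserstein distance [12]. Proving differentiability by a smooth minorant is the device of Benveniste and Scheinkman [13]. Our contribution is the reduction above, which removes the five other dual solutions, their feasibility checks and all junction calculations.

Section 2 describes the model, Sect. 3 states the results, Sect. 4 gives an example, and Sect. 5 concludes. The appendices contain complete proofs.

## 2 The Robust Model with Loss Aversion

The newsvendor buys $q\ge0$ units at cost $c$, sells at price $p$ and salvages leftovers at $s$, where $s<c<p$. For demand $x$, the profit is $\pi=(p-s)\min\{q,x\}-(c-s)q$ and the utility is $\min\{\pi,\lambda\pi\}$, with $\lambda\ge1$.

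We measure money in units of $p-s$ and put $\theta:=(c-s)/(p-s)\in(0,1)$. Multiplying utilities by $p-s$ restores the original units and leaves order quantities unchanged. The utility is now

$$
\varphi_q(x)=\min\{\ell_0(x),\ell_1(x),\ell_2(x)\},\qquad
\ell_0=\lambda(x-\theta q),\quad \ell_1=x-\theta q,\quad \ell_2=(1-\theta)q. \tag{1}
$$

Fix $\mu>0$ and $\sigma>0$, as is implicit in [11]. Call a random variable $D$ *admissible* if it is nonnegative with mean $\mu$ and variance $\sigma^2$. As in problem (P) of [11], atoms are allowed. The problem is

$$
\max_{q\ge0}U(q),\qquad U(q):=\inf_{D\text{ admissible}}E\,\varphi_q(D).
$$

## 3 The Optimal Order Policy

We distinguish *regime I*, where $\theta\ge\frac{\lambda-1}{2\lambda-1}$, from *regime II*, where $\theta<\frac{\lambda-1}{2\lambda-1}$. Put

$$
m:=\mu^2+\sigma^2,\qquad \kappa:=1+(\lambda-1)\theta,\qquad
\varepsilon:=\frac{1-\theta}{\lambda},\qquad
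\hat\varepsilon:=\big(\sqrt\kappa-\sqrt{\kappa-1}\big)^2 .
$$

In this notation, the linear functions of $q$ defined in [11] are

$$
\begin{aligned}
&x_0=[1-(2\lambda-1)\varepsilon]q, && x_1=(1-\varepsilon)q, && x_2=(1+\varepsilon)q,\\
&\hat x_0=0, && \hat x_1=(1-\hat\varepsilon)q, && \hat x_2=(1+\hat\varepsilon)q,\\
&\omega=x_0+x_1=2\theta q, && v=x_0+x_2=2\kappa q/\lambda .
\end{aligned}
$$

For $q>0$, regime I is exactly the condition $x_0\ge0$. Finally, let

$$
B(y,z):=(z-\mu)(\mu-y),\qquad R(k):=\sqrt{(\mu-k)^2+\sigma^2}.
$$

We first evaluate the inner problem. The case labels are those of [11].

**Theorem 3.1** (Yu, Zhai and Chen [11]) *Let $\mu,\sigma>0$, $\lambda\ge1$ and $0<\theta<1$. Every $q\ge0$ falls under one of the following cases.*

Case 1: *The infimum is attained by a distribution on at most three points.*

(1a) *In regime I, if $\max\{B(x_0,x_1),B(x_1,x_2)\}\le\sigma^2\le B(x_0,x_2)$, then*
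$$U(q)=\frac{(1+\varepsilon)\mu}{2\varepsilon}+\Big[1-\theta-\frac{(1+\varepsilon)^2}{4\varepsilon}\Big]q-\frac{m}{4\varepsilon q}.$$

(1b) *In regime II, if $\max\{B(0,\hat x_1),B(\hat x_1,\hat x_2)\}\le\sigma^2\le B(0,\hat x_2)$, then*
$$U(q)=\frac{(1+\hat\varepsilon)\mu}{2\hat\varepsilon}-\lambda\theta q-\frac{m}{4\hat\varepsilon q}.$$

Case 2: *The infimum is attained by a two-point distribution.*

(2a) *If $\sigma^2<B(x_0,x_1)$ in regime I, or $\sigma^2<B(0,\omega)$ in regime II, then*
$$U(q)=\mu-\theta q+\tfrac{\lambda-1}{2}\big[\mu-\theta q-R(\theta q)\big].$$

(2b) *If $\sigma^2<B(x_1,x_2)$ in regime I, or $\sigma^2<B(\hat x_1,\hat x_2)$ in regime II, then*
$$U(q)=(1-\theta)q+\tfrac12\big[\mu-q-R(q)\big].$$

(2c) *In regime I, if $B(x_0,x_2)<\sigma^2\le B(0,v)$, then*
$$U(q)=(1-\theta)q+\tfrac\lambda2\big[\mu-v/2-R(v/2)\big].$$

(2d) *In regime II, if $B(0,\omega)\le\sigma^2<B(0,\hat x_1)$, then*
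$$U(q)=\mu-\theta\,\frac{\mu^2+\lambda\sigma^2}{m}\,q.$$

(2e) *If $\sigma^2>B(0,v)$ in regime I, or $\sigma^2>B(0,\hat x_2)$ in regime II, then*
$$U(q)=\frac{(1-\theta)\mu^2-\lambda\theta\sigma^2}{m}\,q.$$

*Moreover, $U$ is concave and differentiable on $[0,\infty)$.*

The proof is in Appendix 1.

*Remark 3.1* In our copy of [11], the factor $q$ in the last term of (1b) appears in the numerator. It belongs in the denominator, as the formula for $q_{1b}$ given there also requires.

We turn to the outer problem. With $S(t):=\mu+\frac\sigma2\big(\sqrt t-1/\sqrt t\big)$, define

$$
q_{1a}:=\sqrt{\frac{m}{(1+\varepsilon)^2-4\varepsilon(1-\theta)}},\qquad
q_{1b}:=\sqrt{\frac{m}{4\lambda\theta\hat\varepsilon}},
$$
$$
q_{2b}:=S\Big(\frac{1-\theta}{\theta}\Big),\qquad
q_{2c}:=\frac\lambda\kappa\,S\Big(\frac{1-\theta}{\lambda\theta}\Big),\qquad q_{2e}:=0 .
$$

**Theorem 3.2** (Yu, Zhai and Chen [11]) *Under the same assumptions:*

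(i) *For each label $j\in\{1a,1b,2b,2c\}$, if $q_j$ satisfies the hypothesis of case $(j)$ in Theorem 3.1, then $q_j$ maximizes $U$.*

(ii) *If $(\mu/\sigma)^2\le\lambda\theta/(1-\theta)$, then $q_{2e}$ maximizes $U$.*

*At least one of these five alternatives holds. No maximizer falls under case (2a) or (2d).*

The proof is in Appendix 2.

**Corollary 3.1** (Scarf [4]) *For $\lambda=1$, an optimal order is $q_{2b}$ if $(\mu/\sigma)^2>\theta/(1-\theta)$, and $0$ otherwise.*

The proof is in Appendix 3.

## 4 A Numerical Example

Take $\lambda=2$, $\theta=1/8$ and $\mu=\sigma=3$. This is regime II, with $\hat\varepsilon=1/2$.

| Order quantity | Case | $U(q)$ |
|---|---|---|
| $0\le q<4$ | (2e) | $5q/16$ |
| $4\le q\le12$ | (1b) | $9/2-q/4-9/q$ |
| $12<q\le24$ | (2d) | $3-3q/16$ |
| $q>24$ | (2a) | $\frac32(3-q/8)-\frac12\sqrt{(3-q/8)^2+9}$ |

The optimal order is $q_{1b}=6$, with value $3/2$. A worst distribution there has masses $1/3,1/2,1/6$ at $0,3,9$.

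The example also illustrates our second observation. The distribution with equal masses at $0$ and $6$ is worst at $q=0,4,12,24$. Its expected utility is affine on $[0,4]$ and on $[12,24]$, so concavity of $U$ yields the first and third rows.

## 5 Conclusions

The seven-case formula follows from two parabolas, the triangle inequality and concavity. The ordering rule then requires solving two elementary first-order conditions. The argument exploits the fact that one parabola touches all three pieces of the payoff. For four or more pieces such a parabola need not exist, and it would be interesting to find an equally short treatment.

## Appendix 1

*Proof of Theorem 3.1* By (1), $\varphi_q(x)$ is concave in $q$. Expectations and infima preserve concavity, so $U$ is concave.

The cases are exhaustive. Indeed, the hypothesis of Case 1 consists of one inequality for each pair of indices. Failure for the pair $(0,1)$ gives (2a) or (2d), failure for $(1,2)$ gives (2b), and failure for $(0,2)$ gives (2c) or (2e). At $q=0$ only (2e) applies, and $U(0)=0$. In Steps 1–3, let $q>0$.

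Write $\|X\|:=(EX^2)^{1/2}$ and $n:=m/\mu$. Every admissible $D$ has $\|D-k\|=R(k)$, and

$$
\sigma^2-B(k-\rho,k+\rho)=R(k)^2-\rho^2,\qquad \sigma^2-B(0,z)=\mu(n-z). \tag{2}
$$

**Step 1: Completing the square.** For $\eta>0$, let

$$
g_\eta(x):=(1-\theta)q-\frac{(x-(1+\eta)q)^2}{4\eta q}.
$$

Its expectation is the same for all admissible $D$, namely

$$
G_\eta(q):=\frac{(1+\eta)\mu}{2\eta}+\Big[1-\theta-\frac{(1+\eta)^2}{4\eta}\Big]q-\frac{m}{4\eta q}. \tag{3}
$$

Since $\ell_1-\ell_2=x-q$ and $\ell_0-\ell_2=\lambda x-\kappa q$, we have

$$
\begin{aligned}
4\eta q(\ell_2-g_\eta)&=(x-(1+\eta)q)^2,\\
4\eta q(\ell_1-g_\eta)&=(x-(1-\eta)q)^2,\\
4\eta q(\ell_0-g_\eta)&=x^2+2[(2\lambda-1)\eta-1]qx+[(1+\eta)^2-4\eta\kappa]q^2 .
\end{aligned}
$$

We use two choices of $\eta$, each with its own points $z_0\le z_1<z_2$.

*The plain system: $\eta=\varepsilon$ and $z_i=x_i$, in either regime.* The third line equals $(x-x_0)^2$, because
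$$(x-x_0)^2-(x-x_1)^2=2(x_1-x_0)(x-\theta q)=4\varepsilon q(\ell_0-\ell_1).$$

*The hatted system: $\eta=\hat\varepsilon$ and $z_i=\hat x_i$, in regime II only.* The constant term of the third line vanishes, because $\hat\varepsilon^{1/2}+\hat\varepsilon^{-1/2}=2\sqrt\kappa$. Also, $\hat\varepsilon=(\sqrt\kappa+\sqrt{\kappa-1})^{-2}$ decreases with $\theta$. It equals $1/(2\lambda-1)$ at $\theta=\frac{\lambda-1}{2\lambda-1}$, where $\kappa=\frac{\lambda^2}{2\lambda-1}$. So in regime II the coefficient of $x$ is nonnegative, and the third line is at least $x^2$ for $x\ge0$.

In both systems, therefore,

$$
\ell_i(x)\ge g_\eta(x)+\frac{(x-z_i)^2}{4\eta q}\qquad(x\ge0,\ i=0,1,2). \tag{4}
$$

This is an identity except for $i=0$ in the hatted system, where equality still holds at $x=z_0=0$. Taking the minimum over $i$ gives, for admissible $D$,

$$
E\varphi_q(D)\ge G_\eta(q)+\frac{\|D-Y\|^2}{4\eta q}, \tag{5}
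$$

where $Y$ is the point of $\{z_0,z_1,z_2\}$ nearest to $D$ (the smaller in a tie). Thus $U\ge G_\eta$, and *any admissible $D$ with values in $\{z_0,z_1,z_2\}$ attains this bound*.

**Step 2: Cases (1a) and (1b).** Use the plain system in regime I and the hatted system in regime II, so that $z_0\ge0$. The line through $(z_i,z_i^2)$ and $(z_j,z_j^2)$ has height $\mu^2+B(z_i,z_j)$ at $\mu$. Hence the hypothesis says that $(\mu,m)$ lies in the triangle with vertices $(z_i,z_i^2)$. If $\lambda=1$, the triangle is a segment, and the hypothesis $0<\sigma^2=B(z_0,z_2)$ places $(\mu,m)$ on it.

Writing $(\mu,m)$ as a convex combination of the vertices gives an admissible distribution on $\{z_0,z_1,z_2\}$. So $U(q)=G_\eta(q)$. This is formula (1a) for $\eta=\varepsilon$. It is formula (1b) for $\eta=\hat\varepsilon$, since the bracket in (3) is then $1-\theta-\kappa=-\lambda\theta$.

**Step 3: Cases (2a), (2b) and (2c).** Choose a pair $i<j$ in the plain system, or the pair $(1,2)$ in the hatted system. Write $z_i=k-\rho$, $z_j=k+\rho$ and $R=R(k)$. Subtracting the two identities (4) shows that $\ell_i-\ell_j=a(x-k)$, where $a\ge0$ is the difference of the slopes.

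*Claim. Suppose that $R\le k$, and that either $j=i+1$ and $R\le\rho$, or $(i,j)=(0,2)$ and $R\ge\rho$. Then the variable $D^*$ with values $k\pm R$ and mean $\mu$ attains $U(q)$, and*

$$
U(q)=\ell_j(\mu)+\tfrac a2(\mu-k-R). \tag{6}
$$

The variable $D^*$ exists because $|\mu-k|<R$. It is admissible because $R\le k$ and its variance is $R^2-(\mu-k)^2=\sigma^2$.

Let $D$ be admissible and $Y$ as in (5). If $j=i+1$, then $|Y-k|\ge\rho\ge R$. If $(i,j)=(0,2)$, then $|Y-k|\le\rho\le R$. In both situations the triangle inequality gives

$$
\|D-Y\|\ge\big|R-\|Y-k\|\big|\ge|R-\rho| .
$$

On the other hand, $k-R$ and $k+R$ are at distance exactly $|R-\rho|$ from $z_i$ and $z_j$, respectively. By (5) and the identities (4),

$$
U(q)\ge G_\eta(q)+\frac{(R-\rho)^2}{4\eta q}\ge E\min\{\ell_i(D^*),\ell_j(D^*)\}\ge E\varphi_q(D^*)\ge U(q).
$$

So equality holds throughout. Since $\min\{\ell_i,\ell_j\}=\ell_j+\frac a2(x-k-|x-k|)$ and $|D^*-k|=R$, the Claim follows.

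By (2), each hypothesis below is a comparison of $R$ with $\rho$ or $k$. The sign of $z_i=k-\rho$ supplies the other comparison needed in the Claim.

| Case | $(z_i,z_j)$ | $k$ | $a$ | Inequalities |
|---|---|---|---|---|
| (2a), regime I | $(x_0,x_1)$ | $\theta q$ | $\lambda-1$ | $R<\rho\le k$ |
| (2a), regime II | $(x_0,x_1)$ | $\theta q$ | $\lambda-1$ | $R<k<\rho$ |
| (2b) | $(x_1,x_2)$ in I, $(\hat x_1,\hat x_2)$ in II | $q$ | $1$ | $R<\rho\le k$ |
| (2c) | $(x_0,x_2)$ | $v/2$ | $\lambda$ | $\rho<R\le k$ |

In every row, (6) is the stated formula.

**Step 4: Cases (2d) and (2e).** Let $D^\circ$ take the values $0$ and $n$ with probabilities $\sigma^2/m$ and $\mu^2/m$. It is admissible, so

$$
U(q)\le L(q):=E\varphi_q(D^\circ)=\frac{\mu^2\varphi_q(n)-\lambda\theta\sigma^2q}{m}.
$$

Equality holds at $q=0$. It also holds at the following order quantities.

- In regime I where $v=n$, and in regime II where $\omega=n$. Here the Claim applies to $(x_0,x_2)$ with $R=k\ge\rho$, and to $(x_0,x_1)$ with $R=k<\rho$, respectively. In both, $D^*$ has the law of $D^\circ$.
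- In regime II where $\hat x_1=n$ or $\hat x_2=n$. Here $D^\circ$ takes values in $\{\hat x_0,\hat x_1,\hat x_2\}$, so Step 1 applies.

By (2), case (2d) is the set of $q$ with $\omega\le n<\hat x_1$. Case (2e) is the set with $v<n$ in regime I, or $\hat x_2<n$ in regime II. These are intervals, and we have just shown that $U=L$ at their endpoints.

In (2d) we have $\theta q\le n\le q$, so $\varphi_q(n)=n-\theta q$. In (2e) we have $n\ge q$, so $\varphi_q(n)=(1-\theta)q$. Thus on each interval $L$ is the affine function stated in the theorem. A concave function lies above its chords, so $U\ge L$ there. Hence $U=L$, attained by $D^\circ$.

**Step 5: Differentiability.** On the open convex set $\{\alpha>0,\ \beta>\alpha^2\}$, define

$$
V(\alpha,\beta):=\inf\{E\varphi_1(X):X\ge0,\ EX=\alpha,\ EX^2=\beta\}.
$$

This is finite, since a feasible law exists on $\{0,\beta/\alpha\}$ and $\varphi_1$ is bounded on $[0,\infty)$. It is convex, since mixing two laws mixes their moments and their expected utilities. As $\varphi_q(x)=q\varphi_1(x/q)$, we have $U(q)=qV(\mu/q,m/q^2)$.

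A finite convex function on an open convex set has a supporting affine function at every point [14, Theorem 23.4]. Given $q_0>0$, let $y_0+y_1\alpha+y_2\beta$ support $V$ at $(\mu/q_0,m/q_0^2)$. Then

$$
U(q)\ge h(q):=y_0q+y_1\mu+y_2m/q\qquad(q>0),
$$

with equality at $q_0$. Therefore $U'_-(q_0)\le h'(q_0)\le U'_+(q_0)$. Concavity gives $U'_+(q_0)\le U'_-(q_0)$, so $U$ is differentiable at $q_0$. Near $0$, it is linear by (2e). ∎

## Appendix 2

*Proof of Theorem 3.2* At any $q>0$, we may compute $U'$ by differentiating the formula of a case that applies. In Case 1, this is because $U-G_\eta$ is nonnegative and vanishes at $q$. In Case 2, it is because each hypothesis persists on at least one side of $q$.

In (1a) and (1b), formula (3) shows that $U'(q)=0$ exactly when
$$q^2=\frac{m}{(1+\eta)^2-4\eta(1-\theta)}.$$
This gives $q_{1a}$ and $q_{1b}$.

In (2c), put $k=\kappa q/\lambda$. Then $U'(q)=1-\theta-\frac\kappa2\big[1+\frac{k-\mu}{R(k)}\big]$, which vanishes exactly when

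$$
\frac{k-\mu}{R(k)}=\frac{(1-\theta)-\lambda\theta}{(1-\theta)+\lambda\theta},
\qquad\text{that is,}\qquad k=S\Big(\frac{1-\theta}{\lambda\theta}\Big).
$$

This gives $q_{2c}$. Formula (2b) is formula (2c) with $\lambda$ replaced by $1$, so it gives $q_{2b}$.

The hypotheses of these four cases force $q>0$, since their upper bounds on $\sigma^2$ are negative for $q\le0$ in (2b) and (2c), while $q_{1a},q_{1b}>0$. A candidate satisfying its hypothesis is therefore a stationary point of the concave function $U$. This proves (i).

In (2a) and (2d) we have $q>0$ and $U'(q)\le-\theta<0$, using $|R'|\le1$ for (2a). So neither case contains a maximizer.

In (2e), $U'$ is the constant $U'(0)=[(1-\theta)\mu^2-\lambda\theta\sigma^2]/m$. If this is nonpositive, then $0$ is optimal by concavity, which proves (ii). Otherwise, since $U(q)\le\mu-\theta q\to-\infty$, there is a maximizer $q^*>0$, and $U'(q^*)=0$. It cannot fall under (2a), (2d) or (2e). Hence it falls under one of the other four cases and equals the corresponding candidate. ∎

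## Appendix 3

*Proof of Corollary 3.1* For $\lambda=1$ we are in regime I, with $x_0=x_1$ and $v=2q$. If $(\mu/\sigma)^2\le\theta/(1-\theta)$, apply Theorem 3.2(ii).

Otherwise $U'>0$ on $[0,n/2]$ by (2e), so any maximizer exceeds $n/2$. For $q>n/2$, we have $R(q)<q$ by (2). The pairs $(1,2)$ and $(0,2)$ have the same $k=q$, the same $\rho$ and the same $a=1$, so the Claim applies to one of them. Thus formula (2b) holds for all $q>n/2$, and its only stationary point is $q_{2b}$. ∎
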